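\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Approximation Thresholds for Scheduling over Scenarios\\ of Bounded Size on Two Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the problem of assigning jobs to two machines so as to minimize the maximum makespan over a list of scenarios, each containing at most $r$ jobs. For every fixed $r$ we give a polynomial-time algorithm with ratio $2-1/T_r$, where $T_r$ measures how ill-conditioned a $\pm1$ matrix of order at most $r$ can be. If processing times may depend on the scenario, any better ratio is NP-hard, for every $r\ge3$. If every job has a single processing time, the same holds for $r=3,4,5,6$, where the ratios are $3/2$, $5/3$, $9/5$ and $17/9$, and for large $r$ any ratio below $2-1/T_{r-O(\log r)}$ is NP-hard. Unless P${}={}$NP, the best ratio in both models is therefore $2-r^{-(1/2+o(1))r}$, and the $3/2$-approximation for four jobs per scenario that Feuerstein et al.\ asked for does not exist.
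\end{abstract}

\section{Introduction}

In scheduling over scenarios, jobs must be assigned to machines before it is known which of them will be needed. The input lists the possible subsets of jobs, called \emph{scenarios}, and an assignment is judged by its largest makespan in any of them. On two machines every assignment is within a factor $2$ of optimal, and no smaller constant can be guaranteed in polynomial time unless P${}={}$NP~\cite{FMS14}. The hard instances use larger and larger scenarios as the ratio approaches $2$. We ask what the best ratio is when each scenario has at most $r$ jobs, and which algorithm attains it.

A small example shows what decides the answer. Call the machines $+1$ and $-1$, and let $x_j$ be the machine of job $j$. Suppose that all scenarios consist of four unit jobs and that makespan $2$ is possible. Each scenario then gives an equation of the form $x_1+x_2+x_3+x_4=0$. Gaussian elimination finds a rational solution without zero entries, and its signs form an assignment of makespan at most $3$. Now take a scenario with processing times $2,1,1,1$ and target makespan $3$. There are four ways to split it, and their sign vectors are linearly independent. This scenario gives no equation, so nothing keeps the algorithm from putting a load of $5$ on one machine. We will see that no polynomial-time algorithm avoids this loss, unless P${}={}$NP.

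The problem was introduced by Feuerstein et al.~\cite{FMS14,FMS17}. They solve it exactly for $r=2$ and show that ratios below $3/2$ are NP-hard for $r=3$. For unit jobs, the results of Austrin, Guruswami and H{\aa}stad~\cite{AGH} on hypergraph discrepancy imply that the best ratio is $2-1/\lceil r/2\rceil$. This is $3/2$ for $r=4$, and it is asked in~\cite{FMS14} whether that ratio survives with arbitrary processing times. The scenario model has since been studied for total completion time~\cite{Bosman} and online~\cite{Ergen}. If processing times may vary with the scenario, the problem is {\sc Vector Scheduling}~\cite{CK}, whose known hardness bounds are mostly in terms of the number of scenarios~\cite{Sandeep}.

For fixed $r$, our question is about Boolean \emph{promise constraint satisfaction}. Such problems have been classified when the constraints are symmetric~\cite{BG,FKOS}, which covers unit jobs, and when all polymorphisms are linear threshold functions~\cite{BK}. Unequal jobs give constraints that are not symmetric, and we will have to work with a property weaker than being a threshold function. The computer-aided classification of predicates of arity up to five in~\cite{AHM} overlaps with the smallest cases of our Theorem~\ref{thm:vector}. The model of~\cite{FMS14} poses a further difficulty that these works do not face. A job has the same processing time wherever it occurs, so a reduction cannot put the same variable in different positions of a constraint, and an algorithm may treat jobs of different sizes differently.

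Formally, we are given a set $J$ of jobs and a list $\mathcal S$ of nonempty scenarios $S\subseteq J$ with $|S|\le r$. Job $j\in S$ has a rational processing time, or \emph{size}, $p_{S,j}\ge0$. We look for $x\in\{\pm1\}^J$ minimizing
\[
\max_{S\in\mathcal S}\ \max\Bigl\{\sum_{j\in S:\,x_j=1}p_{S,j},\ \sum_{j\in S:\,x_j=-1}p_{S,j}\Bigr\},
\]
and we write $\OPT$ for the minimum. We consider two versions.
\begin{itemize}
\item {\bf MM2$(r)$.} Processing times are fixed: $p_{S,j}=p_j$ for all $S$. This is the problem of~\cite{FMS14}.
\item {\bf VM2$(r)$.} Processing times may depend on the scenario. This contains MM2$(r)$.
\end{itemize}
Our results are stated in terms of one sequence. For a nonsingular matrix $A$ with entries $\pm1$, and $\one$ the all-ones vector, let
\[
T(A)=\tfrac12\bigl(1+\|A^{-1}\one\|_1\bigr),\qquad
T_r=\max\{T(A): A\text{ has order at most }r\},\qquad \rho_r=2-1/T_r .
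\]

In Section~\ref{sec:alg}, we give a $\rho_r$-approximation for both versions. We also show that $\rho_2,\dots,\rho_6$ equal $1$, $3/2$, $5/3$, $9/5$, $17/9$, and that $T_r=r^{(1/2+o(1))r}$.

In Section~\ref{sec:vector}, we prove for every $r\ge3$ that it is NP-hard to approximate VM2$(r)$ within any ratio below $\rho_r$. The main step is a lemma on Boolean functions, which lets us use a matrix attaining $T_r$ without knowing anything about its structure.

In Section~\ref{sec:fixed}, we turn to MM2$(r)$. We prove the same tight bound for $3\le r\le6$, which answers the question of~\cite{FMS14} in the negative unless P${}={}$NP. For $r\ge95$ we prove that ratios below $\rho_{r-\lceil3\log_2(2r)\rceil}$ are NP-hard. Thus the possible gain over the trivial ratio $2$, which is about $2/r$ for unit jobs, is only $r^{-(1/2+o(1))r}$ for general jobs. We do not determine the exact threshold of MM2$(r)$ for $r\ge7$; the last section comments on this.

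\section{An Approximation Algorithm}
\label{sec:alg}

The algorithm imposes every linear equation that an optimal assignment is bound to satisfy within a single scenario. It then takes the signs of a solution without zero entries. This way of rounding is known from exactly balanced hypergraphs and related promise problems~\cite{AGH,BG}. Its ratio for arbitrary processing times comes from the following lemma.

\begin{lemma}\label{lem:polytope}
Let $q\le r$, and let $F\subseteq\{\pm1\}^q$ be a set whose linear span contains a vector with all entries positive. If $p\in\mathbb R^q_{\ge0}$ satisfies $|p\cdot x|\le\eta$ for all $x\in F$, then $\|p\|_1\le(2T_r-1)\eta$.
\end{lemma}
\begin{proof}
Let $Q=\{w\ge0: |w\cdot x|\le\eta\text{ for all }x\in F\}$, and let $y$ be a positive vector in the span of $F$. The function $w\cdot y$ is bounded on $Q$, so $Q$ is a polytope. Choose a vertex $w$ maximizing $\sum_jw_j$, so that $\|p\|_1\le\|w\|_1$. We may assume that the support $V$ of $w$ is nonempty. Since $w$ is a vertex, the vectors $x\in F$ with $|w\cdot x|=\eta$ have rank $|V|$ when restricted to $V$. Take $|V|$ independent restrictions and negate some of them if necessary. They are the rows of a nonsingular $\pm1$ matrix $A$ with $Aw|_V=\eta\one$. Hence $\|w\|_1=\eta\|A^{-1}\one\|_1\le(2T_r-1)\eta$.
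\end{proof}

\begin{theorem}\label{thm:alg}
For every fixed $r$ there is a deterministic polynomial-time $\rho_r$-approximation algorithm for VM2$(r)$, and hence for MM2$(r)$.
\end{theorem}
\begin{proof}
For a number $C$, let $F_S(C)\subseteq\{\pm1\}^S$ be the set of assignments of scenario $S$ with makespan at most $C$, and let
\[
L(C)=\{y\in\mathbb Q^J:\ y|_S\in\operatorname{span}F_S(C)\text{ for all }S\in\mathcal S\}.
\]
Gaussian elimination gives a basis $b_1,\dots,b_d$ of $L(C)$. If some coordinate vanishes on the whole basis, it vanishes on $L(C)$. Otherwise every coordinate of $\sum_i\lambda^{i-1}b_i$ is a nonzero polynomial in $\lambda$ of degree less than $d$, and some $\lambda\in\{1,\dots,d|J|\}$ gives a vector without zero entries.

The optimum is among the at most $2^r|\mathcal S|$ total processing times of subsets of scenarios. The algorithm finds the least such number $C$ for which $L(C)$ contains a vector $y$ without zero entries, and assigns job $j$ to machine $\sgn y_j$. An optimal assignment lies in $L(\OPT)$, so $C\le\OPT$.

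Consider a scenario $S$, and let $U\ne\emptyset$ be the set of its jobs that the algorithm puts on one of the machines. Let $p$ be the vector of their processing times in $S$, and let $P=\|p\|_1$. Every $x\in F_S(C)$ divides $U$ into two parts of load at most $C$, so $|p\cdot x|_U|\le2C-P$. The span of these restrictions $x|_U$ contains $\pm y|_U$, one of which is positive. By Lemma~\ref{lem:polytope}, $P\le(2T_r-1)(2C-P)$, that is, $P\le\rho_rC$.
\end{proof}

The growth of $T_r$ follows from a theorem of Alon and V\~u~\cite{AV}, which builds on H{\aa}stad's threshold gates with large weights~\cite{Has}. The proof of the next lemma is in the appendix.

\begin{lemma}\label{lem:values}
We have $T_r=r^{(1/2+o(1))r}$ and $(T_1,\dots,T_6)=(1,1,2,3,5,9)$. For $r=4,5,6$ the maximum is attained by matrices for which $A^{-1}\one$ is $(2,1,1,1)$, $(3,2,2,1,1)$ and $(5,4,3,2,2,1)$, respectively.
\end{lemma}

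\section{Hardness with Scenario-Dependent Processing Times}
\label{sec:vector}

We first prove a lemma on Boolean functions. We then derive from it a sufficient condition for hardness that serves both versions of the problem.

\subsection{Fixing Sets and Majorities}

For a vector $X$ let $\sigma(X)$ be the sum of its entries, and for odd $N$ let $\Maj_N(X)=\sgn\sigma(X)$ on $\{\pm1\}^N$. Let $f:\{\pm1\}^n\to\{\pm1\}$. A set $K\subseteq[n]$ is \emph{fixing} if some assignment to the coordinates in $K$ forces $f=1$. A \emph{signed minor} of $f$ is a function of variables $\xi_1,\dots,\xi_N$ obtained by substituting some $\xi_i$ or $-\xi_i$ for each argument of $f$.

\begin{lemma}\label{lem:structure}
Let $N$ be odd. Suppose that $f:\{\pm1\}^n\to\{\pm1\}$ does not take the same value on any four vectors, not necessarily distinct, that sum to zero. Then $f(-X)=-f(X)$ for all $X$, and $f$ has a fixing set of size at most $2N^2+2$ or has $\Maj_N$ as a signed minor.
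\end{lemma}

To see the idea, suppose that $f$ is a weighted majority vote. Either a few heavy voters decide the outcome, or the light voters can be dealt into $N$ groups of nearly equal weight. In general there are no weights. The hypothesis, known in threshold logic as 2-asummability, only lets us compare disjoint sets of coordinates. Properties (a)--(c) of this comparison, proved below, are standard in that area~\cite{Muroga}.

\begin{proof}
The vectors $X,X,-X,-X$ show that $f(-X)=-f(X)$.

\smallskip
\noindent{\em Step 1: comparing coordinates.} Write $e_j$ for the $j$th unit vector and $\one_D=\sum_{j\in D}e_j$. A \emph{completion} of $z\in\{0,\pm1\}^n$ is a vector $u$ that is $0$ on the support of $z$ and $\pm1$ elsewhere. Write $z\succeq0$ if $f(u+z)\ge f(u-z)$ for all completions $u$. We use three properties.
\begin{enumerate}
\item[(a)] For every $z$, we have $z\succeq0$ or $-z\succeq0$.
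\item[(b)] If $z\succeq0$ and $z'\succeq0$ have disjoint supports, then $z+z'\succeq0$.
\item[(c)] If $z,z',e_j$ have disjoint supports, $z+e_j\succeq0$ and $z'-e_j\succeq0$, then $z+z'\succeq0$.
\end{enumerate}
If (a) fails, there are completions $u,u'$ such that $f=-1$ on $z+u$, $z-u$, $-z+u'$ and $-z-u'$. These four vectors sum to zero, a contradiction. For (b), note that $f(u+z+z')\ge f(u-z+z')\ge f(u-z-z')$. For (c), let $u$ be a completion of $z+z'+e_j$. Then
\begin{align*}
f(u+e_j+z+z')&\ge f(u-e_j-z+z')\ge f(u+e_j-z-z'),\\
f(u-e_j+z+z')&\ge f(u+e_j+z-z')\ge f(u-e_j-z-z').
\end{align*}

Negating and permuting coordinates affects neither the hypothesis nor the conclusion. By (a) we may assume that $e_j\succeq0$ for all $j$, so $f$ is monotone. By (a) and (c) the relation $e_i-e_j\succeq0$ is total and transitive, so we may assume that it holds whenever $i<j$.

Let $t=2N^2+2$ and suppose that there is no fixing set of size at most $t$. Then $n>t$. Put $R=\{t+1,\dots,n\}$. Since $f$ is monotone and $[t]$ is not fixing,
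\begin{equation}\label{eq:head}
\one_{[t]}-\one_R\not\succeq0 .
\end{equation}

\smallskip
\noindent{\em Step 2: cancelling the first $t$ coordinates.} Let $H=(e_1-e_2)+\dots+(e_{t-1}-e_t)$. By (b), $H\succeq0$ and $e_1-H=(e_2-e_3)+\dots+e_t\succeq0$. Let $g\in R$ be the least index with $\one_{\{t+1,\dots,g\}}-H\succeq0$, or $g=n+1$ if there is none. For $G=\{t+1,\dots,g-1\}$ we claim that
\begin{equation}\label{eq:G}
H-\one_G\succeq0\qquad\text{and}\qquad e_1-\one_G\succeq0 .
\end{equation}
This is clear if $G$ is empty. Otherwise $\one_G-H\not\succeq0$, and (a) gives the first relation. If the second failed, then $\one_G-e_1\succeq0$, and adding $e_1-H$, whose support is $\{2,\dots,t\}$, would give $\one_G-H\succeq0$.

If $G=R$, then \eqref{eq:G} and (b) contradict \eqref{eq:head}. So $g\le n$, and $Z=\one_G+e_g-H$ satisfies $Z\succeq0$.

\smallskip
\noindent{\em Step 3: dealing out the other coordinates.} Partition $\{g+1,\dots,n\}$ into its residue classes $B_1,\dots,B_N$ modulo $N$. Let $B_i'$ be $B_i$ without its least element, if it has one. For $l\ne i$, every $j\in B_i'$ has exactly one element of $B_l$ among $j-N+1,\dots,j-1$. This defines an injection
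\begin{equation}\label{eq:inj}
\varphi_{il}:B_i'\to B_l\qquad\text{with}\qquad\varphi_{il}(j)<j .
\end{equation}

Call $D\subseteq R$ \emph{light} if $e_t-\one_D\succeq0$, and \emph{heavy} otherwise. Sets with at most one element are light. By (c), a light set stays light if we delete an element, or replace an element by a larger index not in the set.

We claim that every $B_l$ contains $N$ disjoint heavy sets. Suppose that some $B_l$ does not. Remove inclusion-minimal heavy subsets from it until the remainder is light. At most $N-1$ sets are removed, and each is a light set plus one element. So $B_l$ can be partitioned into at most $2N-1$ light sets. Their preimages under $\varphi_{il}$ arise by deletions and replacements, and are therefore light. Hence every $B_i$ can be partitioned into at most $2N$ light sets, and $R\setminus G$ into at most $2N^2+1=t-1$ light sets. Give each such set $D$ its own index $j\in\{2,\dots,t\}$. Then $e_j-\one_D\succeq0$, by definition if $j=t$ and by (c) otherwise. Adding these relations, $e_1-\one_G\succeq0$, and $e_j\succeq0$ for the unused $j\le t$, we contradict \eqref{eq:head}. This proves the claim.

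\smallskip
\noindent{\em Step 4: the majority.} For $\xi\in\{\pm1\}^N$ put
\[
X(\xi)=\xi_1Z+\sum_{i=1}^N\xi_i\one_{B_i}\in\{\pm1\}^n .
\]
Then $f(X(\xi))$ is a signed minor of $f$. It suffices to show that $X(\xi)\succeq0$ whenever $\sigma(\xi)>0$, since then $f(X(\xi))=1$ and $f(X(-\xi))=-1$.

Match every $i$ with $\xi_i=-1$ to its own $l$ with $\xi_l=1$. Some $l^*$ with $\xi_{l^*}=1$ remains unmatched. For a matched pair, \eqref{eq:inj} and (b) give $\one_{B_l}-\one_{B_i'}\succeq0$. If $\xi_1=1$, then $\xi_1Z\succeq0$. Otherwise $\xi_1Z=(H-\one_G)-e_g$, and $H-\one_G\succeq0$. The negative entries of $X(\xi)$ not yet accounted for are the least elements of the classes with $\xi_i=-1$, and possibly $g$. There are at most $N$ of them, and they lie in $R\setminus B_{l^*}$. Give each such index $j$ its own set $D$ among the $N$ disjoint heavy subsets of $B_{l^*}$. By (a) we have $\one_D-e_t\succeq0$, and then (c) gives $\one_D-e_j\succeq0$. All remaining entries of $X(\xi)$ are $+1$. So $X(\xi)$ is a sum of vectors $\succeq0$ with disjoint supports, and (b) finishes the proof.
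\end{proof}

\subsection{The Reduction}

We describe the scenarios of a hard instance by their lists of sizes, scaled so that the target makespan is $1$.

\begin{definition}
A \emph{pattern} is a vector $p\in\mathbb Q_{\ge0}^q$. Its \emph{length} is $q$ and its \emph{total} is $\|p\|_1$. We write $F(p)\subseteq\{\pm1\}^q$ for the set of assignments of jobs of sizes $p_1,\dots,p_q$ with makespan at most $1$. The pattern is \emph{spanning} if $F(p)$ spans $\mathbb Q^q$.
\end{definition}

\begin{definition}
A \emph{rule} of arity $n$ consists of a function $f_s:\{\pm1\}^n\to\{\pm1\}$ for every size $s$. It \emph{splits} the pattern $p$ if, for every $q\times n$ matrix with all columns in $F(p)$ and with rows $X_1,\dots,X_q$, the values $f_{p_1}(X_1),\dots,f_{p_q}(X_q)$ are not all equal. It is a \emph{majority rule} if $n$ is odd and $f_{1/2}=\Maj_n$.
\end{definition}

In other words, a rule that splits $p$ combines any $n$ assignments of makespan at most $1$ into one that uses both machines. It is a polymorphism that may look at the size of a job. Note that $F(p)=-F(p)$.

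An instance of {\sc Label Cover} is a bipartite multigraph $(U,V,E)$ with label sets $L_U,L_V$ and a map $\pi_e:L_U\to L_V$ for each edge. A labeling $\lambda$ satisfies the edge $e=uv$ if $\pi_e(\lambda(u))=\lambda(v)$. We need the smooth version due to Khot~\cite{Khot}; the appendix recalls how it follows from the usual one.

\begin{lemma}\label{lem:lc}
For every $\varepsilon>0$ there are finite label sets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where none satisfies more than an $\varepsilon$ fraction. This holds even if, for every $u\in U$ and all distinct $a,b\in L_U$, at most an $\varepsilon$ fraction of the edges $e$ at $u$ have $\pi_e(a)=\pi_e(b)$.
\end{lemma}

The passage from small fixing sets to NP-hardness in the next proof is that of Guruswami and Sandeep~\cite{GS}; see also~\cite[Theorem 2.15]{AHM}. We give it in full because we have to keep track of job sizes.

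\begin{lemma}\label{lem:reduction}
Let $r\ge4$ and $1<\rho<2$, let $N$ be odd, and let $\Pi$ be a finite set of patterns of length at most $r$ and total at least $\rho$. It is NP-hard to distinguish $\OPT\le1$ from $\OPT\ge\rho$
\begin{enumerate}
\item[(i)] in MM2$(r)$, if no majority rule of arity $N$ splits all patterns in $\Pi$;
\item[(ii)] in VM2$(r)$, if the rule with $f_s=\Maj_N$ for all $s$ fails to split some pattern in $\Pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add the pattern $p^0=(\frac12,\frac12,\frac12,\frac12)$ to $\Pi$. Let $t=2N^2+2$, and take an instance from Lemma~\ref{lem:lc} with $\varepsilon=1/(3t^2)$. Write $L_w$ for the label set of a vertex $w$.

For every vertex $w$, every size $s$ occurring in $\Pi$ and every $X\in\{\pm1\}^{L_w}$, create a \emph{cloud} $(w,s,X)$ of $2r-1$ jobs. In case (ii), clouds that differ only in $s$ are identified. A \emph{test} is a pattern together with one cloud for each position, where a cloud may be repeated. There are two kinds of tests.
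\begin{enumerate}
\item For every $w$, every $p\in\Pi$ and every matrix with rows $X_1,\dots,X_q\in\{\pm1\}^{L_w}$ and columns in $F(p)$: the pattern $p$ with the clouds $(w,p_j,X_j)$.
\item For every edge $e=uv$ and every $Y\in\{\pm1\}^{L_V}$: the pattern $p^0$ with the cloud $(v,\frac12,Y)$ twice and the cloud $(u,\frac12,-Y\circ\pi_e)$ twice.
\end{enumerate}
For every test and every way of choosing distinct jobs, one from the cloud of each position, we create a scenario with the processing times given by the pattern. The instance has polynomial size. In case (i), a job of cloud $(w,s,X)$ always has processing time $s$, so we have an instance of MM2$(r)$.

If a labeling $\lambda$ satisfies all edges, put cloud $(w,s,X)$ on machine $X(\lambda(w))$. Every scenario then has makespan at most $1$.

Conversely, suppose that some assignment has makespan less than $\rho$. Let $f^w_s(X)$ be the machine that receives at least $r$ jobs of cloud $(w,s,X)$. If these machines agreed on all clouds of a test, some scenario would lie on one machine and have makespan at least $\rho$. So the rule $f^w$ splits all patterns in $\Pi$. As it splits $p^0$, the function $g_w=f^w_{1/2}$ satisfies the hypothesis of Lemma~\ref{lem:structure}. In particular $g_w(-X)=-g_w(X)$, and the tests of the second kind give
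\begin{equation}\label{eq:minor}
g_v(Y)=g_u(Y\circ\pi_e)\qquad\text{for all }e=uv\text{ and all }Y.
\end{equation}

Since $F(p)=-F(p)$, making the same signed substitution in all functions $f^w_s$ gives a rule that again splits all patterns in $\Pi$. By the hypothesis in (i) or (ii), $\Maj_N$ is therefore not a signed minor of $g_w$. By Lemma~\ref{lem:structure}, $g_w$ has a fixing set $K_w$ with $1\le|K_w|\le t$.

Suppose that $\pi_e$ is injective on $K_u$, where $e=uv$. Then $\pi_e(K_u)$ meets $K_v$. Otherwise we could choose $Y$ on $\pi_e(K_u)$ to force $g_u(Y\circ\pi_e)=1$, and on $K_v$ to force $g_v(Y)=-1$, contrary to \eqref{eq:minor}. Injectivity fails for at most a fraction $\binom t2\varepsilon\le\frac16$ of the edges. Labeling every $w$ independently with a uniformly random element of $K_w$ thus satisfies an expected fraction of at least $5/(6t^2)>\varepsilon$ of the edges.
\end{proof}

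Every nonsingular $\pm1$ matrix $A$ gives a pattern. Negating columns does not change $T(A)$, so we may assume that $a=A^{-1}\one\ge0$. Put $p(A)=a/T(A)$. We have $\|a\|_1=2T(A)-1$, and $a\cdot x=1$ for every row $x$ of $A$. So $x$ divides $a$ into loads $T(A)$ and $T(A)-1$, and $x\in F(p(A))$. Hence \emph{$p(A)$ is a spanning pattern of total $2-1/T(A)$}.

\begin{theorem}\label{thm:vector}
For every $r\ge3$, it is NP-hard to approximate VM2$(r)$ within any ratio less than $\rho_r$.
\end{theorem}
\begin{proof}
The case $r=3$ is the $3/2$-hardness of~\cite{FMS14}. Let $r\ge4$, let $A$ attain $T_r$, and let $p=p(A)$. Since $p$ is spanning and $F(p)=-F(p)$, some positive integer multiple of $\one$ is a sum of vectors of $F(p)$, with repetitions allowed. Form a matrix whose columns are these vectors, each taken twice, and one more vector of $F(p)$. The number $N$ of columns is odd and all row sums are positive. So $\Maj_N$ does not split $p$, and Lemma~\ref{lem:reduction}(ii) applies with $\rho=\rho_r$.
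\end{proof}

\section{Hardness with Fixed Processing Times}
\label{sec:fixed}

For MM2$(r)$ we must defeat all majority rules, and these are free to treat sizes other than $1/2$ as they like. For instance, a rule splits $(\frac23,\frac13,\frac13,\frac13)$ if it always sends the two sizes to different machines. We therefore add patterns that force other sizes to follow the majority as well.

Fix $r\ge4$ and $1<\rho<2$. A pattern is \emph{admissible} if it has length at most $r$ and total at least $\rho$.

\begin{definition}
A size $s$ is \emph{anchored} if there are a finite set $\Pi$ of admissible patterns and a positive integer $c$ such that every majority rule, of any arity, that splits all patterns in $\Pi$ satisfies $f_s(X)=\sgn\sigma(X)$ whenever $|\sigma(X)|\ge c$.
\end{definition}

The size $1/2$ is anchored by definition. For finitely many anchored sizes we can use a common $\Pi$ and $c$.

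\begin{lemma}\label{lem:spanning}
Suppose that there is an admissible spanning pattern in which all entries, except possibly one, are anchored. Then it is NP-hard to distinguish $\OPT\le1$ from $\OPT\ge\rho$ in MM2$(r)$.
\end{lemma}
\begin{proof}
Let $p$ be the pattern, and let $\Pi$ and $c$ anchor $p_2,\dots,p_q$. For some integer $\gamma>c$ we can write $(0,\gamma,\dots,\gamma)=x^1+\dots+x^m$ with all $x^i\in F(p)$. Exactly half of these vectors have first entry $1$, so $m$ is even. Fix any $x^0\in F(p)$ and consider two matrices with $N=m+1$ columns. The first has columns $x^0,x^1,\dots,x^m$. The second has columns $x^0,-x^1,\dots,-x^m$, with the last $m$ reordered so that both matrices have the same first row.

Take a majority rule of arity $N$ that splits all patterns in $\Pi$. It gives rows $2,\dots,q$ the value $1$ in the first matrix and $-1$ in the second. It gives the first row the same value in both. So in one of the matrices all values are equal, and the rule does not split $p$. Now apply Lemma~\ref{lem:reduction}(i) to $\Pi\cup\{p\}$.
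\end{proof}

All our anchored sizes come from a single construction.

\begin{lemma}\label{lem:anchor}
Let $k,d\ge1$ be integers and $s>0$ a rational. Let $\alpha$ and $\beta$ be sums of $n_\alpha\ge0$ and $n_\beta\ge0$ anchored sizes, respectively. Then $s$ is anchored, provided that
\[
ks+(d-1)\beta\le1,\qquad \alpha+d\beta\le1,\qquad ks+\alpha+(2d-1)\beta\ge\rho,\qquad k+n_\alpha+(2d-1)n_\beta\le r .
\]
\end{lemma}
\begin{proof}
Let $p$ consist of $k$ copies of $s$, the summands of $\alpha$, and $2d-1$ groups, each a copy of the summands of $\beta$. By the last two conditions $p$ is admissible. Take a majority rule that splits $p$ and the patterns that anchor the summands.

Let $X$ be an input with $\sigma(X)=m$. Divide its coordinates into $2d-1$ parts, indexed modulo $2d-1$, spreading the positive entries as evenly as possible and likewise the negative ones. The sum of $X$ over each part is within $2$ of $m/(2d-1)$. Let $Y_i$ equal $X$ on the parts $i+1,\dots,i+d-1$ and $-X$ on the other $d$ parts. Then
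\[
\Bigl|\sigma(Y_i)+\frac m{2d-1}\Bigr|\le2(2d-1).
\]
Use the row $X$ for the copies of $s$, the row $-X$ for the summands of $\alpha$, and the row $Y_i$ for all members of group $i$. In every column exactly $d-1$ groups agree with $X$. The two loads are thus $ks+(d-1)\beta$ and $\alpha+d\beta$, and the column lies in $F(p)$. If $|m|$ exceeds a constant that does not depend on the arity, then all summands of $\alpha$ and $\beta$ get the value $-\sgn m$. Since the rule splits $p$, we have $f_s(X)=\sgn m$.
\end{proof}

Taking $k=d=1$, $\alpha=\frac12+\frac12$ and $\beta=0$ shows that the size $1$ is anchored. Taking $d=1$, $\alpha=1$ and $\beta=0$ then shows that
\begin{equation}\label{eq:simple}
s\text{ is anchored whenever }\rho-1\le ks\le1\text{ for some integer }k\le r-1 .
\end{equation}

\subsection{Scenarios with at Most Six Jobs}

\begin{theorem}\label{thm:small}
For $r=3,4,5,6$, it is NP-hard to approximate MM2$(r)$ within any ratio less than $\rho_r$, that is, less than $3/2$, $5/3$, $9/5$ and $17/9$, respectively.
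\end{theorem}
\begin{proof}
The case $r=3$ is again from~\cite{FMS14}. Otherwise let $\rho=\rho_r$. We apply Lemma~\ref{lem:spanning} to the pattern $p(A)$ of the matrix in Lemma~\ref{lem:values}.

\smallskip
\noindent{\em Case $r=4$.} The pattern is $\frac13(2,1,1,1)$. By \eqref{eq:simple} with $k=3$, the size $\frac13$ is anchored.

\smallskip
\noindent{\em Case $r=5$.} The pattern is $\frac15(3,2,2,1,1)$. By \eqref{eq:simple} with $k=2,4$, the sizes $\frac25$ and $\frac15$ are anchored.

\smallskip
\noindent{\em Case $r=6$.} The pattern is $\frac19(5,4,3,2,2,1)$. By \eqref{eq:simple} with $k=2,3,4$, the sizes $\frac49$, $\frac39$ and $\frac29$ are anchored. So is $\frac59$, by Lemma~\ref{lem:anchor} with $k=1$, $d=2$, $\alpha=0$ and $\beta=\frac49$.

\smallskip
\noindent In each case all entries but one have been shown to be anchored.
\end{proof}

For $r=4$ the proof uses only the sizes $\frac13,\frac12,\frac23,1$. After scaling, it says that it is NP-hard to distinguish makespan at most $6$ from makespan at least $10$ when all processing times lie in $\{2,3,4,6\}$.

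\subsection{Larger Scenarios}

For large $r$ we do not know which sizes occur in an extremal pattern. We therefore anchor a whole interval of sizes, and then move the pattern into that interval.

\begin{lemma}\label{lem:interval}
If $r\ge95$, then every rational $s\in[\frac1{4r},\frac13]$ is anchored, for every choice of $\rho\in(1,2)$.
\end{lemma}
\begin{proof}
For $n\ge4$ let $I_n$ be the set of multiples of $2^{-n}$ in $[\frac1{16},\frac18]$. The sums of $h$ elements of $I_n$ are all the multiples of $2^{-n}$ in $[\frac h{16},\frac h8]$. Hence every multiple $x\ge\frac1{16}$ of $2^{-n}$ is a sum of $\lceil8x\rceil$ elements of $I_n$.

We show by induction that all elements of $I_n$ are anchored. For $I_4=\{\frac1{16},\frac18\}$ this follows from \eqref{eq:simple}. Let $s\in I_{n+1}$. Take $k=10$ if $s\le\frac3{32}$ and $k=6$ otherwise, so that $ks\in[\frac9{16},\frac{15}{16}]$. Put $\beta=1-ks\in[\frac1{16},\frac7{16}]$ and $\alpha=1-2\beta\in[\frac18,\frac78]$. As $k$ is even, both are multiples of $2^{-n}$. They are thus sums of $n_\beta\le4$ and $n_\alpha\le7$ anchored sizes. Lemma~\ref{lem:anchor} applies with $d=2$: both loads equal $1$, and the length is at most $10+7+12\le r$.

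Now let $s\in[\frac1{4r},\frac13]$ and $k=\lceil1/(5s)\rceil$. Then $k\le\lceil4r/5\rceil\le r-19$ and $\frac15\le ks<\frac8{15}$. So $\beta_0=(1-ks)/7$ lies in $(\frac1{15},\frac4{35}]$. Choose a dyadic rational $\beta\in[\frac1{16},\beta_0]$ with $7(\beta_0-\beta)\le2-\rho$. It is anchored, and $\alpha=1-8\beta\in[\frac3{35},\frac12]$ is a sum of at most four anchored sizes. Lemma~\ref{lem:anchor} applies with $d=8$: the loads are $ks+7\beta\le1$ and $1$, the total is $2-7(\beta_0-\beta)\ge\rho$, and the length is at most $k+4+15\le r$.
\end{proof}

The pattern $p(A)$ may contain extremely small entries. We enlarge all entries and add a few jobs that absorb the resulting imbalance. The amount of enlargement is chosen so that the pattern remains spanning.

\begin{lemma}\label{lem:lift}
For every nonsingular $\pm1$ matrix $A$ of order $q\ge2$ there is a spanning pattern of length at most $q+3\log_2(2q+4)$ and total at least $2-1/T(A)$, with all entries in $[\frac2{7q+12},\frac13]$.
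\end{lemma}
\begin{proof}
As before, assume that $a=A^{-1}\one\ge0$, and put $M=T(A)$. Then $\|a\|_1=2M-1$. Also $a_j\le M$ for all $j$, since the rows of $A$ divide $a$ into loads $M$ and $M-1$.

Choose $\ell\in\{1,2\}^q$ with odd sum $D\in\{q,q+1\}$; note that $D\ge3$. Let $h$ be least with $2^h-1\ge D+2$. Then $2^{h-1}-1\le D$ by parity, so $2^h\le2D+2\le2q+4$. Let $c\in\mathbb Z^{3h}$ consist of the triples $(2^i,2^i,2^i)$ for $0\le i<h$. Its sum $E=3(2^h-1)$ satisfies $3D+6\le E\le6D+3$. Define
\[
b=(a+M\ell,\ Mc),\qquad M'=\tfrac12M(D+E+2),\qquad p=b/M' .
\]

The length $q+3h$ is as claimed. We have $\|b\|_1=2M'-1$ and $M'\ge M$, so the total of $p$ is $2-1/M'\ge2-1/M$. Every entry of $p$ is at least $2/(D+E+2)\ge2/(7q+12)$. The first $q$ entries are at most $6/(D+E+2)\le6/20$. The others are at most $2^h/(D+E+2)\le\frac13$, because $D+E+2=3\cdot2^h+D-1$.

It remains to show that $p$ is spanning. Every sign vector $y$ with $b\cdot y=1$ lies in $F(p)$. This includes
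\begin{enumerate}
\item all $(x,z)$ where $x$ is a row of $A$ and $c\cdot z=-\ell\cdot x$;
\item all $(-\one,z)$ with $c\cdot z=D+2$, since $-(2M-1)-MD+M(D+2)=1$.
\end{enumerate}
The required values of $c\cdot z$ are odd and at most $2^h-1$ in absolute value. Each of them can be written as $\sum_{i<h}\tau_i2^i$ with $\tau_i=\pm1$. It is therefore attained by a $z$ whose $i$th triple is $(\tau_i,\tau_i,-\tau_i)$.

Let $(w,w')$ be orthogonal to $F(p)$. Fix a vector $(x,z)$ of the first kind, with $z$ of the form just described. Any change of $z$ that preserves $c\cdot z$ must preserve $w'\cdot z$. Exchanging two opposite signs within a triple shows that $w'$ has a single value $w'_i$ on the $i$th triple. For $i<h-1$, flip the two signs $\tau_i$ in triple $i$ and one sign $-\tau_i$ in triple $i+1$. This preserves $c\cdot z$ and shows that $w'_{i+1}=2w'_i$. Hence $w'=\mu c$ for some $\mu$. The vectors of the first kind now give $A(w-\mu\ell)=0$, so $w=\mu\ell$. A vector of the second kind gives $-\mu D+\mu(D+2)=0$. So $\mu=0$ and $(w,w')=0$.
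\end{proof}

\begin{theorem}\label{thm:large}
Let $r\ge95$ and $r'=r-\lceil3\log_2(2r)\rceil$. It is NP-hard to approximate MM2$(r)$ within any ratio less than $\rho_{r'}$.
\end{theorem}
\begin{proof}
Let $\rho=\rho_{r'}$, and let $A$ attain $T_{r'}$. Since $T_{r'}>1$, its order $q$ satisfies $2\le q\le r'\le r-2$. The pattern of Lemma~\ref{lem:lift} has length at most $r'+3\log_2(2r)\le r$ and total at least $\rho$, so it is admissible. Its entries lie in $[\frac1{4r},\frac13]$, because $7q+12\le8r$. They are anchored by Lemma~\ref{lem:interval}, and Lemma~\ref{lem:spanning} applies.
\end{proof}

Combining this with Theorem~\ref{thm:alg} and Lemma~\ref{lem:values}, we obtain the asymptotic answer for both versions.

\begin{corollary}
Unless P${}={}$NP, the infimum of the approximation ratios attainable in polynomial time is $2-r^{-(1/2+o(1))r}$, both for MM2$(r)$ and for VM2$(r)$.
\end{corollary}

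\section{Epilogue}

On two machines, the approximability of the maximum makespan over small scenarios is governed by linear algebra. An algorithm can exploit the linear equations that all good splits of a scenario satisfy. The hardest scenarios are those that come closest to perfect balance without giving any equation, and these correspond to ill-conditioned $\pm1$ matrices.

For scenario-dependent processing times this gives the exact threshold for every $r$. For fixed processing times we have shown this only for $r\le6$, and for large $r$ we lose $O(\log r)$ jobs per scenario. The obstacle is that an extremal pattern might contain several sizes too small to be anchored. By Lemmas~\ref{lem:spanning} and~\ref{lem:interval}, the threshold is exactly $\rho_r$ for every $r\ge95$ for which some matrix attaining $T_r$ has all entries of $p(A)$, except possibly one, in $[\frac1{4r},\frac13]$. We do not know whether such a matrix always exists.

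The corresponding question for three or more machines is open. Lemma~\ref{lem:structure} makes essential use of the fact that there are only two.

\appendix
\section{Deferred Proofs}

\begin{proof}[of Lemma~\ref{lem:values}]
Let $\Delta_n$ be the largest determinant of a $\pm1$ matrix of order $n$. Let $A$ be a nonsingular $\pm1$ matrix of order $q$, and choose $s\in\{\pm1\}^q$ with $s^\top A^{-1}\one=\|A^{-1}\one\|_1$. Then
\[
\det\begin{pmatrix}A&\one\\ s^\top&-1\end{pmatrix}=-(1+s^\top A^{-1}\one)\det A=-2T(A)\det A .
\]
Subtracting the first row of $A$ from the others shows that $2^{q-1}$ divides $\det A$. Hence $T(A)\le\Delta_{q+1}/2^q$. Hadamard's inequality gives $T_r\le(r+1)^{(r+1)/2}$. The known values $\Delta_2,\dots,\Delta_7=2,4,16,48,160,576$~\cite{Wil} give the upper bounds $1,1,2,3,5,9$ on $T_1,\dots,T_6$.

The matrix $(1)$ attains the first two bounds. For the others, the table gives a vector $a$ with sum $2T-1$ and $r$ sets of positions, each of $a$-weight $T$.
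\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}l@{\qquad}l}
$r$&$T$&$a$&sets\\ \hline
3&2&$(1,1,1)$&$12,\ 13,\ 23$\\
4&3&$(2,1,1,1)$&$12,\ 13,\ 14,\ 234$\\
5&5&$(3,2,2,1,1)$&$12,\ 13,\ 145,\ 234,\ 235$\\
6&9&$(5,4,3,2,2,1)$&$12,\ 136,\ 145,\ 234,\ 235,\ 2456$
\end{tabular}
\end{center}
Let $A$ have one row for each set, equal to $1$ on the set and $-1$ elsewhere. Then $Aa=\one$. If $Aw=0$, then all listed sets have the same $w$-weight, which forces $w$ to be a multiple of $a$. For $r=3,4$ this is immediate. For $r=5$ we get $w_2=w_3$, $w_4=w_5$, $w_2=2w_4$ and $w_1=w_3+w_4$. For $r=6$ we get $w_4=w_5$, $w_3=w_4+w_6$, $w_2=w_3+w_6=2w_4$ and $w_1=w_3+w_4$. Since $Aa\ne0$, it follows that $w=0$. So $A$ is nonsingular and $T(A)=T$.

Finally, Alon and V\~u~\cite{AV} prove that there is a nonsingular $0/1$ matrix $B$ of order $n$ whose inverse has an entry of absolute value $\chi=n^{(1/2+o(1))n}$. Take $n=r-1$ and
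\[
A=\begin{pmatrix}1&\one^\top\\ \one&\ \one\one^\top-2B\end{pmatrix}.
\]
The Schur complement of the top left entry is $-2B$. So $A$ is nonsingular, and $A^{-1}$ contains $-\frac12B^{-1}$ as a block. Negating rows of $A$ negates columns of $A^{-1}$, so we can make the row of $A^{-1}$ with the large entry nonnegative. Then $\|A^{-1}\one\|_1\ge\chi/2$, and $T_r\ge\chi/4$.
\end{proof}

\begin{proof}[of Lemma~\ref{lem:lc}]
Without its last sentence, the lemma is the standard consequence of the PCP theorem and parallel repetition~\cite{ALMSS,Raz}. Start from such an instance and let $m=\lceil1/\varepsilon\rceil$. The new instance has an edge for every choice of edges $e_1=u_1v_1,\dots,e_m=u_mv_m$ and an index $i\in[m]$. This edge joins the vertex $(u_1,\dots,u_m)$ to the vertex $(i;u_1,\dots,u_{i-1},v_i,u_{i+1},\dots,u_m)$. Labels are tuples of old labels. The map of the edge applies $\pi_{e_i}$ in position $i$ and the identity elsewhere.

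A labeling that satisfies all old edges gives one that satisfies all new edges. Conversely, fix a new labeling, an index $i$, and all $e_j$ with $j\ne i$. The $i$th components of the labels then form a labeling of the old instance, so at most an $\varepsilon$ fraction of the choices of $e_i$ give a satisfied edge if the old instance has value at most $\varepsilon$. Averaging, the new instance also has value at most $\varepsilon$.

Two distinct tuples have the same image only if they differ in position $i$ alone. The index $i$ is uniform among the edges at any vertex $(u_1,\dots,u_m)$, so this happens for at most a fraction $1/m\le\varepsilon$ of them.
\end{proof}

\end{document}
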